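# Learning Kronecker-Structured Dictionaries from Data That Are Not Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known minimax lower bounds for Kronecker-structured dictionary learning vanish with the noise. This paper asks how many atoms each sample may use if the risk itself is to do so. For an unstructured dictionary, the number $s$ of active atoms must be smaller than the signal dimension. For the Kronecker product of an $m_1\times p_1$ and an $m_2\times p_2$ dictionary, the exact limit is shown to be $s_*=p_1p_2-(p_1-m_1+1)(p_2-m_2+1)$, which can be many times that dimension. Up to $s_*$, the high-SNR minimax risk has order $1/(N\,\mathrm{SNR})$, apart from a term exponentially small in the sample size $N$, and finitely many noiseless samples determine the dictionary. Beyond $s_*$, both statements fail. Polynomially many samples suffice when one factor is square and the other has fixed size. When both factors are large and overcomplete, the sample complexity is $\exp((E+o(1))p_1p_2)$ for an explicit constant $E$. The proof also gives the exact error exponent of generic product codes on the erasure channel.

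## I. Introduction

A dictionary can be recovered exactly from noiseless data because sparse signals lie on proper subspaces. Once each signal combines as many atoms as it has coordinates, this mechanism seems to be lost. For almost every unstructured dictionary it is lost: the data have a density, and no finite sample determines the atoms.

Kronecker-structured (KS) dictionaries behave differently. In deriving their minimax lower bounds, Shakeri, Bajwa and Sarwate [1] observed that a subdictionary of $\mathbf A\otimes\mathbf B$ is a Khatri-Rao product of two matrices with *repeated* columns. Such a product can fail to span even when it is much wider than it is tall. We ask how far this extends the range of exact learning, and at what cost in samples. For $8\times8$ signals and two $8\times16$ factors, the limit moves from 63 active atoms to 175.

Earlier theory does not address this question. The lower bounds of [1]–[3] tend to zero with the noise, so they cannot detect a limit on $s$. The local recovery guarantee for KS dictionaries [4] and the uniqueness results for unstructured ones [5], [6] concern linearly independent active atoms. Methods based on characteristic functions [7], [8] allow dense coefficients, but their error bounds do not vanish with the noise at a fixed sample size.

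The closest work is in coding theory, since a support fails to span exactly when its complement is an uncorrectable erasure pattern of a product code. Gopalan et al. [9] conjectured that, for generic factors, counting erasures in rectangles detects all such patterns. The conjecture is false [10], and combinatorial descriptions are known only in special cases [11]. Pfister, Sprumont and Zémor [12] recently proved that, under mild assumptions, products of capacity-achieving codes achieve erasure capacity. Our problem requires the exact exponential rate of the failure probability, which to our knowledge was unknown. We show that rectangles determine this rate, although they do not account for every failure.

Several tools are borrowed. The use of symmetry and sharp thresholds follows [13], [14], and the use of graph limits for large deviations follows [15]. The bound on supports of subcodes is the footprint argument [16] for the generalized Hamming weights of product codes [17]. The estimator in Section III is of Yatracos' minimum-distance type [18].

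***Notational Convention:*** Matrices and vectors are bold, and $[K]=\{1,\dots,K\}$. The columns of $\mathbf A$ are $\mathbf a_i$, and $\mathbf A_{\mathcal I}$ consists of those indexed by $\mathcal I$. Norms are Euclidean or Frobenius, and logarithms are natural. The positive constants $c,C$ may change from line to line.

## II. Background and Problem Formulation

Let $2\le m_i\le p_i$, with $m=m_1m_2<p=p_1p_2$. Let $\mathcal D$ be the set of products $\mathbf D=\mathbf A\otimes\mathbf B$, where $\mathbf A\in\mathbb R^{m_1\times p_1}$ and $\mathbf B\in\mathbb R^{m_2\times p_2}$ have unit-norm columns. The atoms $\mathbf d_{ij}=\mathbf a_i\otimes\mathbf b_j$ are indexed by the cells of the grid $[p_1]\times[p_2]$.

We use the sparse Gaussian model of [1] with unit coefficient variance. The data are $N$ independent copies of
$$\mathbf y=\mathbf D_{\mathcal S}\mathbf x+\mathbf n,$$
where $\mathcal S$ is a uniformly random set of $s$ cells, $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_s)$ and $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_m)$, all independent. Thus $\mathrm{SNR}=s/(m\sigma^2)$. No side information is given, and **we assume $s\ge m$ throughout**.

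### A. Minimax risk and exact learning

As in [1], put $\mathcal X(\mathbf D_0,r)=\{\mathbf D\in\mathcal D:\|\mathbf D-\mathbf D_0\|^2<r\}$ and
$$\varepsilon^*=\inf_{\widehat{\mathbf D}}\ \sup_{\mathbf D\in\mathcal X(\mathbf D_0,r)}\mathbb E\|\widehat{\mathbf D}-\mathbf D\|^2 .$$

For $\sigma=0$ we also study the global problem. Write $\mathbf D'\sim\mathbf D$ if the factors agree up to the order and signs of their columns. An estimator is *exact* if it returns such a $\mathbf D'$. We use the program
$$\min_{\mathbf D'\in\mathcal D}\ \sum_{l=1}^N|\mathbf y_l|_{\mathbf D'},\qquad |\mathbf y|_{\mathbf D'}=\min\{\|\mathbf x'\|_0:\mathbf D'\mathbf x'=\mathbf y\},\tag{1}$$
with $\min\emptyset=\infty$. It *succeeds* if all its minimizers are equivalent to $\mathbf D$.

### B. Deficient supports

Let $W_{\mathcal S}$ be the column span of $\mathbf D_{\mathcal S}$. The *corank* of $\mathcal S$ is $m-\dim W_{\mathcal S}$, and $\mathcal S$ is *deficient* if its corank is positive.

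We say that $\mathbf D$ is in *general position* if any $m_1$ columns of $\mathbf A$ are independent and any $m_2$ columns of $\mathbf B$ are independent. It is *generic* if every set of cells has the smallest corank possible for factors of the given sizes. Almost every $\mathbf D$ is generic, and generic dictionaries are in general position. Generic coranks are invariant under permutations of the rows and of the columns of the grid.

Let $\mathbf D$ be in general position, and take index sets with $|\mathcal I|=m_1-k_1$ and $|\mathcal J|=m_2-k_2$. The *cross of type $(k_1,k_2)$* is
$$\mathcal C=(\mathcal I\times[p_2])\cup([p_1]\times\mathcal J).$$
Its span is the kernel of the quotient map
$$\mathbb R^m\to(\mathbb R^{m_1}/\operatorname{span}\mathbf A_{\mathcal I})\otimes(\mathbb R^{m_2}/\operatorname{span}\mathbf B_{\mathcal J}).\tag{2}$$
Hence a support with fewer than $k_1k_2$ cells outside $\mathcal C$ is deficient. A cross of type $(1,1)$ has
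$$s_*=p-(p_1-m_1+1)(p_2-m_2+1)$$
cells. It spans the hyperplane with normal $\mathbf u_{\mathcal I}\otimes\mathbf v_{\mathcal J}$, where $\mathbf u_{\mathcal I}$ and $\mathbf v_{\mathcal J}$ are unit normals to $\mathbf A_{\mathcal I}$ and $\mathbf B_{\mathcal J}$. If $m\le s\le s_*$, some $s$ of its cells already span this hyperplane.

## III. Minimax Risk at High SNR

Our first result determines when the dependence on $N$ and SNR in [1, Theorem 1] is attained.

**Theorem 1.** *Fix the dimensions, $s\ge m$, and $\mathbf D_0$ in general position. For every sufficiently small $r>0$ there are $c,C,\sigma_0>0$ such that the following hold for all $N\ge1$.*

*(a) If $s\le s_*$ and $0\le\sigma\le\sigma_0$, then*
$$c\,\frac{\sigma^2}{N}\le\varepsilon^*\le C\Big(\frac{\sigma^2}{N}+e^{-cN}\Big).$$

*(b) If $s>s_*$, then $\varepsilon^*\ge c/N$ for every $\sigma\ge0$. If the Kronecker constraint is dropped from $\mathcal X(\mathbf D_0,r)$, this bound holds for every $s\ge m$.*

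*Outline of Proof:* When $s\le s_*$, a fixed fraction of the samples lies within $O(\sigma)$ of the hyperplane of each cross. A thin slab, slightly tilted against that hyperplane, detects displacements of order $\sigma$. When $s>s_*$, no hyperplane contains $s$ atoms, so the model stays regular even without noise.

The upper bound rests on the following lemma. All lemmas are proved in the Appendix. Let $P_{\mathbf D}$ be the law of $\mathbf y$, and let $d(P,Q)$ be the supremum of $|P(V)-Q(V)|$ over slabs $V=\{\mathbf y:|\langle\mathbf z,\mathbf y\rangle|\le1\}$, $\mathbf z\in\mathbb R^m$.

**Lemma 1.** *In the setting of Theorem 1(a), any $\mathbf D,\mathbf D'\in\mathcal X(\mathbf D_0,r)$ at distance $\delta>0$ satisfy $d(P_{\mathbf D},P_{\mathbf D'})\ge c\,\delta/\max\{\sigma,\delta\}$.*

*Proof of Theorem 1.* Let $P_N$ be the empirical law and $U=d(P_N,P_{\mathbf D})$. Slabs form a Vapnik–Chervonenkis class, so $\mathbb EU\le C/\sqrt N$. By bounded differences, $\mathbb P(U>t)\le Ce^{-Nt^2}$ [19].

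Let $\widehat{\mathbf D}$ minimize $d(P_{\mathbf D'},P_N)$ over the neighborhood to within $N^{-1/2}$. Then $d(P_{\widehat{\mathbf D}},P_{\mathbf D})\le2U+N^{-1/2}$. Outside an event of probability $Ce^{-cN}$, this is below the constant in Lemma 1, which then gives $\|\widehat{\mathbf D}-\mathbf D\|\le C\sigma(U+N^{-1/2})$. The loss is bounded, so the upper bound follows.

The lower bounds use Le Cam's method [20]: two dictionaries at distance $\delta$ whose $N$-sample Kullback–Leibler (KL) divergence is at most 1 force $\varepsilon^*\ge c\delta^2$. Revealing the coefficients bounds the one-sample divergence by $\delta^2/(2\sigma^2)$. Taking $\delta=c\sigma/\sqrt N$ completes (a).

For (b), the inner products of a nonzero vector with the atoms form an array $\mathbf A^T\boldsymbol\Omega\mathbf B\ne\mathbf 0$. By general position, each nonzero row has at least $p_2-m_2+1$ nonzero entries, and each nonzero column has at least $p_1-m_1+1$. So a hyperplane contains at most $s_*$ atoms.

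If $s>s_*$, the covariances $\mathbf D_{\mathcal S}\mathbf D_{\mathcal S}^T+\sigma^2\mathbf I$ are therefore at least $c\mathbf I$, uniformly in $\mathcal S$, in $\sigma$, and in $\mathbf D$ near $\mathbf D_0$. Revealing $\mathcal S$ bounds the divergence by $C\delta^2$, and we take $\delta=c/\sqrt N$. Without the Kronecker constraint, the same argument applies at any point of the neighborhood all of whose $m\times m$ minors are nonzero. ∎

## IV. Sample Complexity of Exact Learning

We now take $\sigma=0$ and discard the reference dictionary.

**Theorem 2.** *Consider dictionaries in general position.*

*(a) If $m\le s\le s_*$, then (1) succeeds with probability at least $1-2e^{-p}$ for all sufficiently large $N$. If $s>s_*$, then for every $N$, any estimator is exact with probability zero for all but countably many dictionaries.*

*(b) Fix $m_1<p_1$, let $m_2=p_2=n\to\infty$, and let $s/p\to\rho\in(m_1/p_1,1)$. Then (1) succeeds with probability at least $1-2e^{-p}$ once $N\ge n^C$, where $C$ depends only on $p_1$ and $\rho$.*

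In (b), the ratio $s/m$ can be an arbitrarily large constant.

*Outline of Proof:* Say that $\mathbf D'$ *explains* $\mathcal S$ if the true subspace $W_{\mathcal S}$ is spanned by atoms of $\mathbf D'$. Define
$$q=\mathbb P(\mathcal S\text{ is deficient}),\qquad \pi=\min_{\mathbf D'\not\sim\mathbf D}\mathbb P(\mathbf D'\text{ does not explain }\mathcal S).$$
Spanning supports are explained by every $\mathbf D'$ of full rank, so $\pi\le q$. The next lemma places the sample complexity between $1/q$ and $Cp^4/\pi$. It then remains to bound $\pi$ from below.

**Lemma 2.** *(i) For any estimator and all but countably many $\mathbf D$, the probability of being exact is at most $Nq$.*

*(ii) If $\pi>0$ and $N\ge Cp^4/\pi$, with $C$ an absolute constant, then (1) succeeds with probability at least $1-2e^{-p}$.*

Given a competitor $\mathbf A'\otimes\mathbf B'$, call a column of $\mathbf A$ *missing* if it does not occur in $\mathbf A'$ up to sign. Call a column of $\mathbf A'$ *foreign* if it does not occur in $\mathbf A$ up to sign. There are at most as many foreign columns as missing ones. We use the same terms for $\mathbf B$.

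*Proof of Theorem 2.* (a) If $s>s_*$, then $q=0$ and Lemma 2(i) applies. Let $s\le s_*$, and suppose $\mathbf D'$ explains every support. Then its atoms span the hyperplane of each cross of type $(1,1)$. An atom $\mathbf a'\otimes\mathbf b'$ lies there only if $\mathbf a'\perp\mathbf u_{\mathcal I}$ or $\mathbf b'\perp\mathbf v_{\mathcal J}$. Contracting with $\mathbf v_{\mathcal J}$ shows that $\operatorname{span}\mathbf A_{\mathcal I}$ is spanned by columns of $\mathbf A'$ whenever $|\mathcal I|=m_1-1$.

Draw $\mathcal I$ one index at a time, without replacement. If a column $\mathbf a'$ is not yet in the span, general position leaves at most one index that would bring it in. Hence
$$\mathbb P(\mathbf a'\in\operatorname{span}\mathbf A_{\mathcal I})\le(m_1-1)/p_1.$$
The inequality is strict for a foreign column, which cannot enter at the first draw. The span always contains at least $m_1-1$ columns of $\mathbf A'$, so none is foreign. Since these columns span every $\operatorname{span}\mathbf A_{\mathcal I}$, no column is missing. The same holds for $\mathbf B$, so $\mathbf D'\sim\mathbf D$. Thus $\pi>0$, and Lemma 2(ii) applies.

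(b) Here $W_{\mathcal S}=\bigoplus_jV_j\otimes\mathbf b_j$, where $V_j=\operatorname{span}\{\mathbf a_i:(i,j)\in\mathcal S\}$. Expand the columns of $\mathbf B'$ in the basis $\mathbf B$. Then $\mathbf a'\otimes\mathbf b'\in W_{\mathcal S}$ exactly when $\mathbf a'\in V_j$ for every $j$ in the support of $\mathbf b'$. Note also that, given any $O(\log n)$ grid columns of $\mathcal S$, another column takes any prescribed pattern with probability at least $c$.

If $\mathbf a_i$ is missing, every $\mathcal S$ whose first column is $\{i\}$ is unexplained. This event has probability at least $c$.

Otherwise some column of $\mathbf B$ is missing. Let $L=\lceil C\log n\rceil$. By averaging, some missing index $j$ lies in at most $L$ of the foreign supports of size at most $L$. Each foreign support has at least two elements. Require column $j$ of $\mathcal S$ to be nonempty, and one other column in each of those small supports to be empty. This has probability $n^{-O(1)}$.

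Conditionally, each larger support contains an empty column with probability at least $1-n^{-2}$. When all do, no atom of $\mathbf D'$ in $W_{\mathcal S}$ has a component in $V_j\otimes\mathbf b_j\neq0$. Hence $\pi\ge n^{-O(1)}$, and Lemma 2(ii) applies. ∎

### A. Two overcomplete factors

Now let $n=p_1\to\infty$ with $p_2=\Theta(n)$, and let $m_i/p_i\to\gamma_i\in(0,1)$. Put $\beta_i=1-\gamma_i$ and $\gamma=\gamma_1\gamma_2$, so that $m/p\to\gamma$ and $s_*/p\to1-\beta_1\beta_2$. For $\xi\in\Xi=[0,\gamma_1]\times[0,\gamma_2]$, define
$$u(\xi)=\xi_1\xi_2,\qquad w(\xi)=\beta_1\beta_2+\beta_2\xi_1+\beta_1\xi_2 .$$
To leading order, a cross of type $(\xi_1p_1,\xi_2p_2)$ has corank $up$ and omits $(u+w)p$ cells. Finally, let
$$\Phi(u,w)=(u+w)\log(u+w)-u\log u-w\log w,$$
$$\Psi(u,w)=\Phi(\rho,1-\rho)-\Phi(u,w)-\Phi(\rho-u,1-\rho-w).$$

**Theorem 3.** *Let $s/p\to\rho\in(\gamma,1-\beta_1\beta_2)$, and set*
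$$E=\min\{\Psi(u(\xi),w(\xi)):\ \xi\in\Xi,\ w(\xi)\le1-\rho\}.$$
*Then $E>0$, and both $q$ and $\pi$ equal $e^{-Ep+o(p)}$, uniformly over generic dictionaries. Consequently, for every $\eta>0$ and large $n$:*

*(a) If $N\ge e^{(E+\eta)p}$, then (1) succeeds with probability at least $1-2e^{-p}$ for every generic $\mathbf D$.*

*(b) If $N\le e^{(E-\eta)p}$, then any estimator is exact with probability at most $e^{-\eta p/2}$ for all but countably many generic $\mathbf D$.*

*Outline of Proof:* We first show that every deficient support is unusually thin on one of only $e^{O(n)}$ sets of cells. A union bound then controls $q$. Conversely, for each wrong dictionary we choose a cross and construct many supports that it cannot explain. The two estimates have the same exponent.

Partition the rows into at most $K$ classes and the columns into at most $K$ classes. A union of some of the resulting rectangles is called a *$K$-block set*.

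**Lemma 3.** *For every $\eta>0$ there is a $K$ with the following property. For large $n$ and generic $\mathbf D$, every deficient set $\mathcal S$, of any size, admits a $K$-block set $\mathcal T$ and a point $\xi\in\Xi$ with*
$$|\mathcal S\cap\mathcal T|\le(u(\xi)+\eta)p,\qquad|\mathcal T\setminus\mathcal S|\ge(w(\xi)-\eta)p .$$

For a given cross, a *quotient basis* is a set of $k_1k_2$ cells whose atoms map to a basis under (2).

**Lemma 4.** *Let $k_i/p_i\to\xi_i\in(0,\gamma_i)$, let $n$ be large, and let $\mathbf D$ be generic. For every $\mathbf D'\not\sim\mathbf D$ there are a cross $\mathcal C$ of type $(k_1,k_2)$ and a cell $e\notin\mathcal C$ with the following property. From each quotient basis containing $e$, one can delete $\lceil n\log^2n\rceil$ cells to obtain a set $\mathcal B'$ such that $\mathbf D'$ explains no $\mathcal S$ with $\mathcal S\setminus\mathcal C=\mathcal B'$.*

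*Proof of Theorem 3.* We start with the upper bound on $q$. For a fixed set $\mathcal T$ of $(u+w)p$ cells, Stirling's formula gives, uniformly,
$$\mathbb P(|\mathcal S\cap\mathcal T|=up)=e^{-p\Psi(u,w)+o(p)}.$$
Let $\rho_1=u/(u+w)$ and $\rho_2=(\rho-u)/(1-u-w)$ be the densities inside and outside $\mathcal T$. Then
$$\partial_u\Psi=\log\frac{\rho_1}{\rho_2},\qquad\partial_w\Psi=\log\frac{1-\rho_1}{1-\rho_2}.$$
So $\Psi$ decreases in $u$ and increases in $w$ wherever $\rho_1<\rho$. At $(u(\xi),w(\xi))$ we have $\rho_1=\prod_i\xi_i/(\beta_i+\xi_i)\le\gamma<\rho$. There $\Psi$ is the mutual information of two dependent binary variables, so $E>0$.

There are at most $2^{K^2}K^{p_1+p_2}=e^{o(p)}$ $K$-block sets. Apply Lemma 3 and a union bound, and let $\eta\to0$. Continuity and the monotonicity of $\Psi$ give
$$q\le e^{-Ep+o(p)}.\tag{3}$$

For the lower bound on $\pi$, take $\xi$ in the interior of $\Xi$ with $w(\xi)<1-\rho$. Such points are dense in the feasible set. Put $k_i=\lfloor\xi_ip_i\rfloor$, $k=k_1k_2$, $u=u(\xi)$ and $w=w(\xi)$. Given $\mathbf D'\not\sim\mathbf D$, take $\mathcal C$ and $e$ from Lemma 4, and let $\mathcal T$ be the complement of $\mathcal C$.

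Up to column scaling, the images under (2) of the atoms in $\mathcal T$ form a generic KS dictionary. Indeed, the corank of a set in the quotient equals the corank of its union with $\mathcal C$, and every pair of quotient factors can arise from some pair of factors.

Apply (3) to this quotient. For small fixed $\epsilon>0$, at least half of the subsets of $\mathcal T$ of size $k+\lceil\epsilon k\rceil$ contain a quotient basis. Each basis lies in at most $\binom{p}{\lceil\epsilon k\rceil}$ such subsets. Letting $\epsilon\to0$ shows that there are $e^{p\Phi(u,w)+o(p)}$ quotient bases. By symmetry, a fraction $k/|\mathcal T|$ of them contain $e$.

Each set $\mathcal B'$ arises from at most $p^{\lceil n\log^2n\rceil}=e^{o(p)}$ bases. It can be completed to an $s$-set by cells of $\mathcal C$ in $e^{p\Phi(\rho-u,1-\rho-w)+o(p)}$ ways, and all these supports are unexplained. Dividing by $\binom ps$ gives $\pi\ge e^{-p\Psi(u,w)+o(p)}$.

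Optimize over $\xi$ and combine with $\pi\le q$ and (3). This determines both exponents, and Lemma 2 gives (a) and (b). ∎

The same argument settles the corresponding question about codes. Write $\mathrm{kl}$ for the binary KL divergence.

**Corollary 1.** *Let $\mathbf A\otimes\mathbf B$ be a generic generator matrix with the dimensions above. Suppose each code symbol survives independently with probability $\rho\in(\gamma,1)$. The probability that the survivors do not determine the codeword is $e^{-E'p+o(p)}$, where*
$$E'=\min_{\xi\in\Xi}\ t\,\mathrm{kl}\big(u(\xi)/t\,\big\|\,\rho\big),\qquad t=(\beta_1+\xi_1)(\beta_2+\xi_2).$$
*For $\rho$ sufficiently close to $\gamma$, this equals $\mathrm{kl}(\gamma\|\rho)$, the best exponent of any code of rate $\gamma$.*

*Proof.* Repeat the proof of (3) with $(u+w)\,\mathrm{kl}(\rho_1\|\rho)$ in place of $\Psi$. This function has the same monotonicity. The matching lower bound comes from the event that exactly $k_1k_2-1$ symbols survive outside a fixed cross.

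For the last claim, put $t_i=\beta_i+\xi_i$. Then $\gamma_i-\xi_i/t_i\ge\beta_i(1-t_i)$, so $\gamma-\rho_1\ge c(1-t)$. By convexity,
$$t\,\mathrm{kl}(\rho_1\|\rho)\ge t\Big(1+\frac{c(1-t)}{\rho-\gamma}\Big)\mathrm{kl}(\gamma\|\rho).$$
The right side is at least $\mathrm{kl}(\gamma\|\rho)$ when $\rho-\gamma\le c\beta_1\beta_2$. Equality holds at $\xi=(\gamma_1,\gamma_2)$. ∎

## V. Discussion and Conclusion

In [1], Kronecker structure enters the lower bounds through a smaller number of parameters. Table I shows a second effect. For $m\le s\le s_*$, the structure changes how the risk depends on the noise, so the gain over an unstructured model is unbounded.

**Table I.** High-SNR minimax risk for fixed dimensions and $N\ge C\log(1/\sigma)$, and whether exact learning is possible at $\sigma=0$ for almost every dictionary.

| Active atoms | Unstructured | Kronecker |
|---|---|---|
| $m\le s\le s_*$ | $\Omega(1/N)$; impossible | $\Theta(1/(N\,\mathrm{SNR}))$; possible |
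| $s>s_*$ | $\Omega(1/N)$; impossible | $\Omega(1/N)$; impossible |

The cost of this gain depends on the shape of the factors. It is polynomial in Theorem 2(b) and exponential in Theorem 3. In the latter case, learning the whole dictionary takes only a factor $e^{o(p)}$ longer than waiting for the first deficient sample. The hyperplanes that determine $s_*$, which correspond to $\xi=0$, are not always the most useful ones: as $\rho\downarrow\gamma$, their exponent stays positive while $E\to0$.

Three questions remain open. We have not determined how the constants of Theorem 1 grow with the dimensions, nor the best power of $n$ in Theorem 2(b). We also do not know an efficient replacement for (1) in the setting of Theorem 2(b).

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

Choose the factors of $\mathbf D$ and $\mathbf D'$ near those of $\mathbf D_0$. Since $\langle\mathbf D,\mathbf D'\rangle=\langle\mathbf A,\mathbf A'\rangle\langle\mathbf B,\mathbf B'\rangle$, we have $\delta\asymp\|\mathbf A-\mathbf A'\|+\|\mathbf B-\mathbf B'\|$.

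The normals $\boldsymbol\omega=\mathbf u_{\mathcal I}\otimes\mathbf v_{\mathcal J}$ are locally smooth functions of the factors. They also determine the factors in a locally Lipschitz way. Indeed, $\|\boldsymbol\omega-\boldsymbol\omega'\|\ge\|\mathbf u_{\mathcal I}-\mathbf u'_{\mathcal I}\|$, and for any $m_1$-set $\mathcal H\ni i$, the column $\mathbf a_i$ is a unit normal to the independent vectors $\mathbf u_{\mathcal H\setminus\{l\}}$, $l\in\mathcal H\setminus\{i\}$. The same holds for $\mathbf B$. So some cross $\mathcal C$ of type $(1,1)$ has $\Delta=\|\boldsymbol\omega-\boldsymbol\omega'\|\asymp\delta$.

Put $\lambda=\max\{\sigma,\Delta\}$, which is small when $r$ and $\sigma_0$ are. Let $\boldsymbol\zeta=(\boldsymbol\omega-\boldsymbol\omega')/\Delta$ and
$$\mathbf z=\boldsymbol\omega/\lambda+\boldsymbol\zeta=\boldsymbol\omega'/\lambda+(1+\Delta/\lambda)\boldsymbol\zeta .$$
A Gaussian integral gives
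$$\mathbb E_{\mathbf D}\,e^{-\langle\mathbf z,\mathbf y\rangle^2/2}=\mathbb E_{\mathcal S}\,\psi(\|\mathbf D_{\mathcal S}^T\mathbf z\|),\qquad\psi(t)=(1+\sigma^2\|\mathbf z\|^2+t^2)^{-1/2}.$$
Here $\sigma\|\mathbf z\|\le2$, and $\psi$ is decreasing with $|\psi'(t)|\le\min\{1,t^{-2}\}$. We bound $\psi(\|\mathbf D_{\mathcal S}^T\mathbf z\|)-\psi(\|\mathbf D_{\mathcal S}'^T\mathbf z\|)$ for each $\mathcal S$.

- If $\mathcal S\subseteq\mathcal C$, the two arguments are $t=\|\mathbf D_{\mathcal S}^T\boldsymbol\zeta\|$ and $(1+\Delta/\lambda)t+O(\Delta)$. The difference is at least $-C\Delta$.
- One such $\mathcal S$ spans $\boldsymbol\omega^\perp$ at $\mathbf D_0$, and hence does so uniformly nearby. As $\langle\boldsymbol\zeta,\boldsymbol\omega\rangle=\Delta/2$, it has $c\le t\le C$. Its difference is at least $c\Delta/\lambda-C\Delta$.
- If $\mathcal S\not\subseteq\mathcal C$, it contains an atom with $|\langle\boldsymbol\omega,\mathbf d_{ij}\rangle|\ge c$. Both arguments exceed $c/\lambda$, and they differ by $O(\Delta/\lambda)$. The difference is $O(\lambda\Delta)$.

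The two expectations therefore differ by at least $c\Delta/\lambda-C\Delta\ge c\Delta/(2\lambda)$. The function $e^{-\langle\mathbf z,\mathbf y\rangle^2/2}$ is an average of indicators of slabs, so some slab shows the same difference. ∎

### B. Proof of Lemma 2

(i) With probability at least $1-Nq$, all supports span. On this event the data have a Lebesgue density. The sets $\{\widehat{\mathbf D}\sim\mathbf D\}$ are disjoint for inequivalent dictionaries, so only countably many have positive Lebesgue measure. Each equivalence class is finite.

(ii) Fix $\mathbf D'$. Given $\mathcal S$, the sample almost surely avoids every span of atoms of $\mathbf D'$ that does not contain $W_{\mathcal S}$. Hence, almost surely,
$$|\mathbf y|_{\mathbf D'}\ge\dim W_{\mathcal S}=|\mathbf y|_{\mathbf D},$$
with equality exactly when $\mathbf D'$ explains $\mathcal S$. Let $V^-_{\mathbf D'}$ and $V^+_{\mathbf D'}$ be the sets where $|\mathbf y|_{\mathbf D'}$ is respectively smaller and larger than $|\mathbf y|_{\mathbf D}$. For $\mathbf D'\not\sim\mathbf D$, we get $P_{\mathbf D}(V^-_{\mathbf D'})=0$ and $P_{\mathbf D}(V^+_{\mathbf D'})\ge\pi$.

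For $2N$ fixed points, membership in these sets is determined by which minors of the matrices $[\mathbf D',\mathbf y_l]$ vanish. These are $M\le2N\cdot2^{m+p+1}$ polynomials of degree at most $m$ in $mp$ variables. By [21], they have at most $Z=\binom{Mm+mp}{mp}$ zero patterns. Put $\Lambda=\log(4Z)+p=O(p^2(p+\log N))$.

The relative deviation inequalities [19, Theorem 5.1] state that each of
$$P_N(V)-P_{\mathbf D}(V)\le2\sqrt{P_N(V)\Lambda/N},\qquad P_{\mathbf D}(V)-P_N(V)\le2\sqrt{P_{\mathbf D}(V)\Lambda/N}$$
holds simultaneously over a class with at most $Z$ traces on $2N$ points, with probability at least $1-e^{-p}$. Apply the first to the sets $V^-_{\mathbf D'}$ and the second to the sets $V^+_{\mathbf D'}$.

A positive $\pi$ is at least $2^{-p}$, so the hypothesis gives $N\pi\ge16m\Lambda$. For every $\mathbf D'\not\sim\mathbf D$, at most $4\Lambda$ samples then lie in $V^-_{\mathbf D'}$, and at least $N\pi/2$ lie in $V^+_{\mathbf D'}$. The objective of $\mathbf D'$ exceeds that of $\mathbf D$ by at least $N\pi/2-4m\Lambda>0$. ∎

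### C. Proof of Lemma 3

We use two standard results.

*Graph limits* [22], [23], in their bipartite form. Every sequence of 0–1 arrays with both sides tending to infinity has a subsequence converging in cut distance to a measurable $f:[0,1]^2\to[0,1]$. Along it, the following hold.

- (G1) For fixed $h$, a random $h\times h$ subarray converges in law to $G(h,f)$. This array has independent Bernoulli$(f(U_i,V_j))$ entries, given independent uniform variables $U_i,V_j$.
- (G2) For fixed $K$, the rows and columns can be split into $K$ classes each so that the normalized size of every block, and its normalized number of ones, converge. The limits are the area of the corresponding square of the regular $K\times K$ grid and the integral of $f$ over it.

*Influence inequality* [24, Theorem 2.3]. If an event of probability $\varphi$ depends on independent bits, not necessarily identically distributed, its pivotal probabilities satisfy $\sum_gI_g\ge c\,\varphi(1-\varphi)\log(1/\max_gI_g)$, with $c$ absolute.

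Suppose the lemma fails for some $\eta$. Then there is a sequence of deficient sets $\mathcal S$, with $n\to\infty$, that eventually violates the conclusion for each fixed $K$. Pass to a subsequence with limit $f$. Fix rationals $\gamma_i'\in(\gamma_i,1)$ with $\gamma_i'-\gamma_i<\eta/10$. Put $\beta_i'=1-\gamma_i'$ and $c_0=(\gamma_1'-\gamma_1)(\gamma_2'-\gamma_2)$.

**Step 1: Raising the dimensions makes the corank large.** Let $m_i'\ge m_i$, and take any factors $\tilde{\mathbf A},\tilde{\mathbf B}$ with $m_1',m_2'$ rows. We claim that $\mathcal S$ has corank at least $(m_1'-m_1)(m_2'-m_2)$ for these factors. That corank is the dimension of
$$\mathcal L=\{\boldsymbol\Omega\in\mathbb C^{m_1'\times m_2'}:\tilde{\mathbf a}_i^T\boldsymbol\Omega\tilde{\mathbf b}_j=0\text{ for all }(i,j)\in\mathcal S\}.$$
Since $\mathcal S$ is generically deficient, it is deficient for all complex factors with $m_1,m_2$ rows. In particular it is deficient for $\mathbf P^T\tilde{\mathbf A}$ and $\mathbf Q^T\tilde{\mathbf B}$, where $\mathbf P,\mathbf Q$ are basis matrices of any subspaces $P,Q$ of dimensions $m_1,m_2$. Thus $\mathcal L\cap(P\otimes Q)\ne0$ for all such $P,Q$.

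The subspaces of dimension $\dim\mathcal L$ with this property form a nonempty closed subset of a Grassmannian, invariant under $GL_{m_1'}\times GL_{m_2'}$. By Borel's theorem, a connected solvable group acting on a nonempty projective variety has a fixed point [25]. So one of these subspaces is fixed by all pairs of invertible upper triangular matrices.

Invariance under diagonal matrices makes this subspace a span of matrix units. Triangular invariance makes their positions closed under decreasing either index. Taking $P,Q$ spanned by the last coordinate vectors gives a position $(i,j)$ with $i>m_1'-m_1$ and $j>m_2'-m_2$. The claim follows.

**Step 2: Passing to a random array.** Fix $h$ with both $\gamma_i'h$ integers. Coranks on the $h\times h$ grid will refer to generic factors of sizes $\gamma_i'h\times h$.

Delete fewer than $h$ rows and columns so that $h$ divides $p_1$ and $p_2$. This preserves deficiency. Split the rows and the columns at random into groups of size $h$. Apply Step 1 to block-diagonal factors with one generic $\gamma_i'h\times h$ block per group. For these factors, the corank of $\mathcal S$ is the sum of the coranks of its $p/h^2$ subarrays. Taking expectations and using (G1) gives
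$$\mathbb E\operatorname{corank}G(h,f)\ge c_0h^2 .$$

Choose $K$ and a function $\tilde f$, constant on the squares of the $K\times K$ grid and with values in $(0,1)$, such that $\|f-\tilde f\|_1<\min\{c_0/2,\eta/10\}$. From now on $h\to\infty$ through admissible multiples of $K$.

Split the $h\times h$ grid into $K^2$ equal blocks, and let $\theta_e$ be the value of $\tilde f$ on the block of cell $e$. For $\tau\in[0,1]$, let $\mathcal S_\tau$ contain each cell $e$ independently with probability $\tau\theta_e$. After sorting rows and columns, $G(h,f)$ and $\mathcal S_1$ can be coupled to differ in at most $(c_0/2+o(1))h^2$ cells on average. Each cell changes the corank by at most one, so
$$\mathbb E\operatorname{corank}\mathcal S_1\ge(c_0/2-o(1))h^2.\tag{4}$$

**Step 3: A union of blocks accounts for the corank.** Let $\varphi_e(\tau)=\mathbb P(\mathbf d_e\in W_{\mathcal S_\tau\setminus\{e\}})$. By symmetry it depends only on the block of $e$. The event is increasing. It is also invariant under the row and column permutations that preserve the blocks and fix $e$. Their orbits on the other cells have size at least $L=h/K-1$, so $\sum_gI_g\ge L\max_gI_g$.

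Use this bound when $\max_gI_g\ge L^{-1/2}$, and the influence inequality otherwise. With Russo's formula we get
$$\varphi_e'=\sum_g\theta_gI_g\ge c\,(\min\tilde f)\,\varphi_e(1-\varphi_e)\log L .$$
Hence $\int_0^1\varphi_e(1-\varphi_e)\,d\tau\to0$. Along a subsequence, the $K^2$ monotone functions $\varphi_e$ converge pointwise, and their limits equal 0 or 1 almost everywhere. So there is $\tau_0<1$ such that each limit is identically 0 or identically 1 on $[\tau_0,1)$. Let $\mathcal T$ be the union of the blocks with limit 0, let $\mathcal F$ be its complement, and put $\mu=\sum_{e\in\mathcal T}\theta_e$.

Define $R(\tau)=\mathbb E\dim W_{\mathcal S_\tau}$ and $R_{\mathcal F}(\tau)=\mathbb E\dim W_{\mathcal S_\tau\cup\mathcal F}$. Since $R'=\sum_e\theta_e(1-\varphi_e)$,
$$R(1)-R(\tau_0)=(1-\tau_0)\mu+o(h^2).$$
For $\tau\in[\tau_0,1]$,
$$0\le R_{\mathcal F}(\tau)-R(\tau)\le\sum_{e\in\mathcal F}(1-\varphi_e(\tau_0))=o(h^2).$$
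The derivative of $R_{\mathcal F}$ is $\sum_{e\in\mathcal T}\theta_e\,\mathbb P(\mathbf d_e\notin W_{(\mathcal S_\tau\cup\mathcal F)\setminus\{e\}})$, which is nonincreasing. Therefore
$$R_{\mathcal F}(1)-R_{\mathcal F}(0)\ge\frac{R_{\mathcal F}(1)-R_{\mathcal F}(\tau_0)}{1-\tau_0}=\mu+o(h^2).$$
Since $R_{\mathcal F}(0)=\dim W_{\mathcal F}$, this gives $\operatorname{corank}\mathcal F\ge\mu+\mathbb E\operatorname{corank}\mathcal S_1-o(h^2)$. By (4), we can fix $h$ with $\operatorname{corank}\mathcal F>\mu$.

**Step 4: The set $\mathcal T$ is large.** Replacing the generic factors by Vandermonde matrices cannot lower the corank. Hence the polynomials in $X,Y$ of degrees below $\gamma_1'h$ and $\gamma_2'h$ that vanish on $\mathcal F\subseteq[h]^2$ form a space of dimension $\nu>\mu$. In lexicographic order, this space has $\nu$ distinct leading monomials. Write the smallest exponents of $X$ and $Y$ among them as $\gamma_1'h-k_1$ and $\gamma_2'h-k_2$. Then $\nu\le k_1k_2$.

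Consider the multiples of these monomials with both exponents below $h$. Each is the leading monomial of a polynomial of degrees below $h$ that vanishes on $\mathcal F$. To obtain it, multiply and then reduce modulo $\prod_{i\in[h]}(X-i)$ and $\prod_{j\in[h]}(Y-j)$, which affects only lower terms. These polynomials are independent functions on the grid, supported on $\mathcal T$.

Counting the multiples according to whether each exponent is below $\gamma_i'h$ gives
$$|\mathcal T|\ge\nu+\beta_2'hk_1+\beta_1'hk_2+\beta_1'\beta_2'h^2 .$$
Put $\xi_i=\min\{k_i/h,\gamma_i\}$ and regard $\mathcal T$ as a union of squares in $[0,1]^2$, so that $\int_{\mathcal T}\tilde f=\mu/h^2$. From $\mu<\nu\le k_1k_2$ and the choices of $\gamma_i'$ and $\tilde f$,
$$\int_{\mathcal T}f\le u(\xi)+\eta/2,\qquad\int_{\mathcal T}(1-f)\ge w(\xi)-\eta/2 .$$
By (G2), the original sets $\mathcal S$ eventually satisfy the conclusion with this fixed $K$. This is a contradiction. ∎

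### D. Proof of Lemma 4

By symmetry between the factors, assume that $\ell\ge1$ columns of $\mathbf A$ are missing. Choose an $m_1$-set $\mathcal H$ containing $\min\{\ell,m_1\}\ge c\ell$ missing indices. Expand the foreign columns of $\mathbf A'$ in the basis $\mathbf A_{\mathcal H}$. There are at most $\ell$ of them, and each has at least two nonzero coordinates.

By averaging, some missing $i_0\in\mathcal H$ lies in only $O(\sqrt n)$ of the supports of size at most $\sqrt n$. Pick one other index from each of these. Add $O(\sqrt n\log n)$ random indices of $\mathcal H\setminus\{i_0\}$, which meet all larger supports with positive probability. Enlarge the result to a set $\mathcal R\subseteq\mathcal H\setminus\{i_0\}$ of size $k_1-1$.

Put $\mathcal I=\mathcal H\setminus(\mathcal R\cup\{i_0\})$. Take any $\mathcal J$ of size $m_2-k_2$, any $j_0\notin\mathcal J$, and $e=(i_0,j_0)$. Bars will denote images in the quotients in (2).

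No column of $\mathbf A'$ maps to a nonzero multiple of $\bar{\mathbf a}_{i_0}$. For a foreign column, this would require a support that contains $i_0$ and avoids $\mathcal R$. For any other column it is excluded by general position, since $\mathbf a_{i_0}$ is missing and $k_1\ge2$. So no atom of $\mathbf D'$ maps to a nonzero multiple of $\bar{\mathbf d}_e$.

Let $\mathcal B\ni e$ be a quotient basis. Expand the image of an atom of $\mathbf D'$ as
$$\bar{\mathbf a}'\otimes\bar{\mathbf b}'=\sum_{(i,j)\in\mathcal B}Z_{ij}\,\bar{\mathbf a}_i\otimes\bar{\mathbf b}_j,$$
and suppose $Z_e\ne0$. Then $\mathbf Z$ has another nonzero entry. If none lies in the row or column of $e$, then $\operatorname{rank}\mathbf Z\ge2$. In that case $\mathbf Z$ has more than $\min\{k_1,k_2\}$ nonzero entries. Otherwise the vectors $\bar{\mathbf a}_i$ involved would be independent, as would the vectors $\bar{\mathbf b}_j$, and the right side would have rank at least two.

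Delete from $\mathcal B$ the other cells in the row and column of $e$. Delete also $O(n\log n)$ further cells of $\mathcal B\setminus\{e\}$ that meet each of the at most $p$ large supports just described. A random choice works, because each of these supports has at least $cn$ cells and $|\mathcal B|=O(n^2)$. Continue deleting cells other than $e$ until $\lceil n\log^2n\rceil$ have been removed, and call the remainder $\mathcal B'$.

Every atom of $\mathbf D'$ whose image lies in the span of $\mathcal B'$ now has $Z_e=0$. If $\mathcal S\setminus\mathcal C=\mathcal B'$, the image of $W_{\mathcal S}$ is that span, and it contains $\bar{\mathbf d}_e$. Hence $W_{\mathcal S}$ is not spanned by atoms of $\mathbf D'$. ∎
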